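# Identified Sets and Rates of Inference for VARs with Several Sign-Restricted Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Granziera, Moon, and Schorfheide (2018) develop frequentist inference for structural VARs with one sign-restricted shock and suggest that their theory carries over to several shocks. This paper determines limits to that extension for stationary Gaussian VARs. With enough shocks, variables, and lags, sign restrictions reproduce every compact semialgebraic family of identified sets exactly, although the one-shock regularity condition holds for each shock. Two shocks suffice to make the plug-in estimator inconsistent. When no restricted horizon exceeds the lag length, we find the fastest rate at which a uniformly valid confidence set can shrink to the identified set, at every reduced form where that set is neither empty nor $\{0\}$. The diagonally weighted Bonferroni set attains this rate. The rate is $T^{-1/2}$ with at most two shocks. With three shocks it is never slower than $T^{-1/4}$, and a textbook model attains this bound. With arbitrarily many shocks, the possible rates are exactly $T^{-\gamma}$ with $\gamma\in(0,1/2]$ rational. In each model the slow rates are confined to a null set of reduced forms. (JEL: C1, C32)

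KEY WORDS: Confidence Sets, Error Bounds, Set-Identified Models, Sign Restrictions, Structural VARs.

## 1 Introduction

Since Faust (1998), Canova and De Nicoló (2002), and Uhlig (2005), sign restrictions have been a standard way to give economic meaning to the shocks of a vector autoregression (VAR). Many applications restrict several shocks at once. Peersman (2005), for instance, restricts four. The restrictions on one shock then affect the identified set for another, because the shocks must be orthogonal.

Granziera, Moon, and Schorfheide (2018), henceforth GMS, analyze a single restricted shock. Their key condition is that the restrictions can all hold strictly. They show that a scalar impulse response has an interval as its identified set, that the plug-in estimator of this set is consistent, and that a Bonferroni confidence set is uniformly valid. In their section on extensions they state that the results generalize to several shocks, and they identify computation as the obstacle.

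This paper asks how much of that theory can be retained, and how precise any valid procedure can be. It makes four contributions.

First, we characterize the identified sets that sign restrictions can generate. Take any compact family of sets described by finitely many polynomial inequalities in a parameter of interest and a vector of estimable coefficients. We construct a VAR submodel whose identified sets for impact responses are exactly these sets. The only restriction used is that each shock weakly raises its own variable for $p$ periods after impact and on impact. The GMS condition holds for every shock, and one can prescribe the open subset on which all restrictions hold strictly.

Second, we show that two shocks already allow the identified set to approximate any compact set. They can also make the plug-in estimator inconsistent, even when all restrictions can hold strictly at the same time.

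Third, for restrictions at horizons up to the lag length, we find the optimal rate for the excess of a confidence set over the identified set. The result applies at each reduced form where the identified set is neither empty nor $\{0\}$. The Bonferroni set attains the rate without knowing it, so valid refinements can improve its constants but not its order.

Fourth, we relate this rate to the number of shocks. It is $T^{-1/2}$ with one or two shocks and at worst $T^{-1/4}$ with three, whatever the numbers of variables and restrictions. The usual signs for demand, cost-push, and monetary policy shocks attain the latter bound. With arbitrarily many shocks every rational exponent in $(0,1/2]$ occurs, and no other exponent does.

Non-convex identified sets in structural VARs are known; see Giacomini and Kitagawa (2021) and Read and Zhu (2026). Gafarov, Meier, and Montiel Olea (2018) study differentiability of the bounds for one shock. Gafarov, Meier, and Montiel Olea (2025) prove that projecting a Wald ellipsoid gives valid inference for any number of shocks. Our results leave such coverage statements intact and concern the size of the resulting sets. For general moment inequalities, Chernozhukov, Hong, and Tamer (2007) derive rates from an assumed polynomial minorant, and Kaido, Molinari, and Stoye (2022) relate such assumptions to constraint qualifications. Here the rates are derived from the form of the restrictions.

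Several of our ideas have antecedents elsewhere. Encoding polynomial systems in a structured problem goes back to Mnëv (1988). Datta (2003), Levy (2016), and Vigeral and Viossat (2016) do so for Nash equilibria. The additional difficulty here is to preserve the set exactly when only inequalities are available and they must be able to hold strictly. The statistical lower bound is a two-point argument with a modulus of continuity, as in Donoho and Liu (1991). Fourth-root rates are familiar from second-order identification (Sargan, 1983; Dovonon and Renault, 2013). Our upper bounds use the error bounds of Hoffman (1952) and Luo and Sturm (2000). Chen, He, and Zhang (2025) obtain square-root error bounds for orthonormal columns confined to the nonnegative or nonpositive orthant, whereas the cones in a VAR are arbitrary polyhedral cones.

Section 2 introduces the model and an example. Section 3 characterizes identified sets, Section 4 contains the rate results, and Section 5 concludes. Proofs are in the Appendix.

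We write $x\ge0$ and $x\gg0$ if all elements of $x$ are nonnegative and positive, respectively. The vector of ones is $\iota$, and $d_H$ is the Hausdorff distance. A polytope is a bounded convex polyhedron. A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities.

## 2 General Setup and Illustrative Example

### 2.1 Sign Restrictions on Several Shocks

The data $y_1,\dots,y_T$ come from the stationary $n$-dimensional VAR
$$y_t=A_1y_{t-1}+\dots+A_py_{t-p}+u_t,\qquad u_t\sim iid\,N(0,\Sigma).$$
The reduced form $\rho=(A_1,\dots,A_p,\Sigma)$ ranges over the open set on which the VAR is stable and $\Sigma$ is positive definite. Let $\Sigma_{tr}$ be the Cholesky factor of $\Sigma$. The moving average coefficients are
$$C_0=I,\qquad C_h=\sum_{l=1}^{\min(h,p)}A_lC_{h-l}.\tag{1}$$
Recursion (1) is a polynomial bijection between $(A_1,\dots,A_p)$ and $(C_1,\dots,C_p)$, with polynomial inverse. The structural responses at horizon $h$ are $C_h\Sigma_{tr}\Omega$, where $\Omega$ is orthogonal.

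Let $Q=[q_1,\dots,q_k]$ contain the first $k$ columns of $\Omega$. These comprise the shock of interest, which is ordered first, and all other restricted shocks. The restrictions are
$$\Phi_j(\rho)'q_j\ge0,\qquad j=1,\dots,k,\tag{2}$$
where each column of $\Phi_j$ is plus or minus a transposed row of some $C_h\Sigma_{tr}$. There are $r$ restrictions in total. The object of interest is a vector $\theta=\Phi_\theta(\rho)'q_1\in\mathbb R^d$ of responses to the first shock.

The identified set $F^\theta(\rho)$ collects the values of $\theta$ generated by matrices $Q$ that satisfy $Q'Q=I$ and (2). Its subset $F^\theta_+(\rho)$ collects those generated with all inequalities in (2) strict. Assumption 1(i) of GMS has two natural counterparts.

**Assumption 1.** For each $j$ there is a vector $q$ with $\Phi_j'q\gg0$.

**Assumption 2.** There is a matrix $Q$ with $Q'Q=I$ and $\Phi_j'q_j\gg0$ for all $j$.

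By Gordan's theorem, Assumption 1 is the GMS condition applied shock by shock. Assumption 2 is stronger and says that $F_+^\theta\ne\emptyset$. Both persist under small changes of $\rho$. We use them only to show that our examples are regular. None of our upper bounds requires them.

The remaining GMS conditions concern smoothness and nondegenerate asymptotic normality of the estimated reduced-form responses. They are standard here if no restricted horizon exceeds $p$, because $(\Sigma_{tr},C_1\Sigma_{tr},\dots,C_p\Sigma_{tr})$ is a smooth reparameterization of $\rho$.

### 2.2 Confidence Sets

Fix $\rho_0$ with $F^\theta(\rho_0)\ne\emptyset$ and a compact neighborhood $\mathcal R$ of $\rho_0$. A confidence set is *valid* if
$$\liminf_{T\to\infty}\ \inf_{\rho\in\mathcal R}\ \inf_{\theta\in F^\theta(\rho)}P_\rho\{\theta\in CS^\theta\}\ge1-\alpha.\tag{3}$$
Its *excess* is
$$\mathcal E_\rho(CS^\theta)=\sup_{\theta\in CS^\theta}\operatorname{dist}\big(\theta,F^\theta(\rho)\big),$$
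which we set to zero if $CS^\theta$ is empty. For an interval $F^\theta$, this is the larger of the two overshoots.

We consider two procedures based on the least squares estimator $\hat\rho$. The *projection set* is the union of $F^\theta(\rho)$ over a Wald ellipsoid for $\rho$. It inherits validity from the ellipsoid (Gafarov, Meier, and Montiel Olea, 2025, Theorem 3.1).

The *Bonferroni set* is that of GMS with $q$ replaced by $Q$. We use the diagonal weight matrix of their reported numerical results and, like their theory, abstract from discretization. Write restriction $l$ as $\phi_l'q_{j(l)}\ge0$. Let $\hat\sigma_l^2(Q)=q_{j(l)}'\hat\Lambda_lq_{j(l)}$, where $\hat\Lambda_l$ consistently estimates the asymptotic covariance matrix of $\hat\phi_l$. The first stage retains $Q$ if
$$\sum_{l=1}^r\min\Big\{0,\ \sqrt T\,\hat\phi_l'q_{j(l)}/\hat\sigma_l(Q)\Big\}^2\le c^{\alpha_1}(Q),\tag{4}$$
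with $0/0=0$. The critical value is the $1-\alpha_1$ quantile of $\sum\min\{0,Z_l\}^2$. Here the $Z_l$ are correlated standard normals, and the sum runs over the restrictions kept by the moment selection rule of Andrews and Soares (2010). The second stage takes the union of the $1-\alpha_2$ Wald sets for $\theta$ over the retained $Q$.

### 2.3 Demand, Cost-Push, and Monetary Policy Shocks

Consider the familiar impact restrictions discussed, for instance, by Fry and Pagan (2011):

| | Monetary | Demand | Cost-push |
|---|:-:|:-:|:-:|
| Output | $-$ | $+$ | $-$ |
| Inflation | $-$ | $+$ | $+$ |
| Interest rate | $+$ | $+$ | $+$ |

Assumption 1 holds for every $\Sigma$, because $\Sigma_{tr}$ is invertible. Reverse the signs of inflation and of the cost-push shock. The impact matrix $B=\Sigma_{tr}\Omega$ must then have a nonpositive diagonal and nonnegative off-diagonal entries. Let $\theta=B_{31}$.

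Take $\sigma_1,\sigma_2,\sigma_3>0$. For $\{i,j,l\}=\{1,2,3\}$, set $\Sigma_{ij}=\sigma_l$ and $\Sigma_{ll}=\sigma_i+\sigma_j$. Any admissible $B$ satisfies
$$\sigma_l=[BB']_{ij}\le B_{il}B_{jl}\le\tfrac12(B_{il}^2+B_{jl}^2).$$
Summing over $l$ gives
$$\sigma_1+\sigma_2+\sigma_3\le\tfrac12\sum_{i\ne l}B_{il}^2\le\tfrac12\operatorname{tr}\Sigma=\sigma_1+\sigma_2+\sigma_3.$$
All inequalities therefore bind. The diagonal of $B$ is zero, $B_{il}=B_{jl}=\sqrt{\sigma_l}$, and $F^\theta=\{\sqrt{\sigma_1}\}$. In particular, Assumption 2 fails at this reduced form.

Now consider the admissible matrices
$$B(\tau)=\begin{bmatrix}0&\sqrt{\sigma_2+\tau}&\sqrt{\sigma_3-\tau}\\ \sqrt{\sigma_1-\tau}&0&\sqrt{\sigma_3+\tau}\\ \sqrt{\sigma_1+\tau}&\sqrt{\sigma_2-\tau}&0\end{bmatrix}.\tag{5}$$
They imply the same variances as $B(0)$, and covariances $\sqrt{\sigma_l^2-\tau^2}$. Thus $\theta$ moves by order $\tau$ while $\Sigma$ moves by order $\tau^2$. The data cannot reliably rule out values of $\tau$ of order $T^{-1/4}$. Rubio-Ramírez, Waggoner, and Zha (2010) discuss this pattern of zeros, up to permutation, as a failure of global identification. Here the pattern is produced by binding sign restrictions.

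## 3 Identified Sets

Let $M=[-1,1]^g$. An *affine family* is a collection of stable reduced forms $\rho(\mu)$, $\mu\in M$, in which $\Sigma$ is fixed and $(C_1,\dots,C_p)$ is an injective affine function of $\mu$. In such a family $\mu$ can be estimated at the usual rate. Consider the scheme in which every shock weakly raises its own variable:
$$[C_h\Sigma_{tr}\Omega]_{jj}\ge0,\qquad j=1,\dots,n,\quad h=0,\dots,p.\tag{6}$$

**Theorem 1.** *Let $Z\subset M\times\mathbb R^d$ be compact and semialgebraic. Let $O\subset Z$ be semialgebraic and open relative to $M\times\mathbb R^d$. There exist $n$, $p$, an affine family, and a vector $\theta$ of $d$ impact responses to the first shock such that, under (6) and for every $\mu\in M$, Assumption 1 holds and*
$$F^\theta(\rho(\mu))=\{\theta:(\mu,\theta)\in Z\},\qquad F^\theta_+(\rho(\mu))=\{\theta:(\mu,\theta)\in O\}.$$
*Conversely, under any sign restrictions and along any affine family, the graph of $\mu\mapsto F^\theta(\rho(\mu))$ is compact and semialgebraic.*

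Taking $O$ to be the relative interior of $Z$ makes Assumption 2 hold at every $\mu$ whose section meets that interior. Theorem 1 covers linear inequality models with estimated coefficients and a box as parameter space. It also covers the bounded instrumental variables model $\{\theta\in[-1,1]:\mu_1=\mu_2\theta\}$, including its point of non-identification. A theory for all sign-restricted VARs satisfying Assumption 1 must therefore accommodate the identified sets of these models.

The VARs constructed for Theorem 1 are large. The next result shows that the one-shock conclusions fail as soon as a second shock is restricted.

**Theorem 2.** *(i) For every nonempty compact $Y\subset\mathbb R^d$ and every $\epsilon>0$, there is a VAR(2) with $k=2$ that satisfies Assumption 2 and $d_H(F^\theta,Y)<\epsilon$.*

*(ii) There are a bivariate VAR(1) with $k=2$, a scalar $\theta$, and a reduced form $\rho_0$ satisfying Assumption 2 such that*
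$$\liminf_{T\to\infty}P_{\rho_0}\big\{d_H\big(F^\theta(\hat\rho),F^\theta(\rho_0)\big)\ge1/2\big\}\ge1/2.$$
*Moreover, along a sequence $\rho_T\to\rho_0$, every valid confidence set satisfies*
$$\liminf_{T\to\infty}P_{\rho_T}\{\mathcal E_{\rho_T}(CS^\theta)\ge1/2\}\ge1-\alpha.$$

Hence Assumption 2 does not ensure that the excess vanishes uniformly. In the next section we continue to require uniform coverage but evaluate the excess at a fixed $\rho_0$.

## 4 Large Sample Analysis

### 4.1 The Optimal Rate

Relax the restrictions at $\rho_0$ by $\delta>0$ and define
$$F^Q_\delta=\{Q:Q'Q=I,\ \Phi_j(\rho_0)'q_j\ge-\delta\iota\text{ for all }j\},$$
$$e(\delta)=\delta+\max_{Q\in F_\delta^Q}\operatorname{dist}\big(\Phi_\theta(\rho_0)'q_1,F^\theta(\rho_0)\big).$$
The function $e$ is semialgebraic and at least $\delta$. By compactness it tends to zero with $\delta$. Its Puiseux expansion therefore gives a rational $m\ge1$ and a constant $c_0>0$ with
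$$e(\delta)=(c_0+o(1))\,\delta^{1/m}.\tag{7}$$
We call $m$ the *order* of the model at $\rho_0$.

**Theorem 3.** *Suppose that $F^\theta(\rho_0)\neq\emptyset$, and let $m$ be the order at $\rho_0$.*

*(i) Under $P_{\rho_0}$, the Bonferroni set and the projection set have excess $O_p(T^{-1/(2m)})$.*

*(ii) Suppose in addition that no restricted horizon exceeds $p$ and that $F^\theta(\rho_0)\ne\{0\}$. For every $\epsilon>0$ there is $c>0$ such that every valid confidence set satisfies*
$$\liminf_{T\to\infty}P_{\rho_0}\big\{\mathcal E_{\rho_0}(CS^\theta)\ge cT^{-1/(2m)}\big\}\ge1-\alpha-\epsilon.$$

The horizon condition makes the restricted responses free parameters. A matrix $Q$ that nearly satisfies the restrictions then corresponds to an admissible structural model with a nearby reduced form. The responses in $\theta$ may have any horizons.

### 4.2 The Number of Shocks

**Theorem 4.** *The order has the following properties at reduced forms with nonempty identified set.*

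*(i) If $k\le2$, then $m=1$.*

*(ii) If $k=3$, then $m\le2$. Equality holds in the example of Section 2.3.*

*(iii) For every rational $m\ge1$, there are a model with restrictions (6), a scalar $\theta$, and a reduced form $\rho_0$ of order $m$. At this $\rho_0$, Assumption 2 holds, $F^\theta(\rho_0)$ is a nondegenerate interval, and the plug-in estimator is consistent.*

*(iv) If no restricted horizon exceeds $p$, the reduced forms with $m>1$ have Lebesgue measure zero.*

Under the conditions of Theorem 3(ii), the possible optimal rates are thus exactly $T^{-\gamma}$ with $\gamma\in\mathbb Q\cap(0,1/2]$. In part (iii) the identified set has the properties that GMS establish for one shock, and yet the exponent can be arbitrarily close to zero.

To see why small $k$ is special, eliminate the other columns of $Q$. A second shock confines $q_1$ to a finite union of polyhedral cones. A third adds quadratic conditions, but these can be handled one at a time. With many shocks, quadratic conditions can be chained to compute any polynomial.

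## 5 Conclusion

Restricting several shocks changes the statistical problem as well as the computational one. Convexity and plug-in consistency can fail with two shocks. The root-$T$ rate can fail with three. With enough shocks, any compact semialgebraic family of identified sets can occur. The Bonferroni set nevertheless has the best possible order of excess under the conditions of Theorem 3(ii).

For practice, our results favor reporting the Bonferroni union itself, because the interval between its extremes can fill in real gaps of the identified set. We have not determined the worst rate for four shocks.

## Appendix

Throughout, $K$ is a finite constant that may change from line to line. We use the following published results.

- **(H)** If a finite system of linear inequalities has a solution, then the distance from any point to the solution set is at most $K$ times its largest violation (Hoffman, 1952).
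- **(LS)** If $P$ is a polytope, $f$ is a polynomial of degree at most two, and $S=\{x\in P:f(x)=0\}\ne\emptyset$, then $\operatorname{dist}(x,S)\le K|f(x)|^{1/2}$ on $P$ (Luo and Sturm, 2000).
- **(F)** Every open semialgebraic subset of Euclidean space is a finite union of sets $\{f_1>0,\dots,f_s>0\}$ with polynomial $f_i$ (Bochnak, Coste, and Roy, 1998, Theorem 2.7.2).

We often apply (H) or (LS) to one of finitely many systems on a compact set, given a point that violates it by $O(\epsilon)$. For small $\epsilon$ that system has a solution, because the violation of an unsolvable system is bounded away from zero.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

Call $f$ a *max-min polynomial* if $f=\max_i\min_lf_{il}$ for finitely many polynomials $f_{il}$. By distributivity, this class is closed under maxima, minima, sums, and negation. For $\kappa>0$ let
$$\psi(x)=\kappa x/\sqrt{1+\|x\|^2}.$$
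This is a semialgebraic diffeomorphism from $\mathbb R^d$ onto the open ball of radius $\kappa$.

Choose $\kappa$ so that $\|\theta\|<\kappa/2$ on $Z$. Let $\tilde Z$ and $\tilde O$ be the preimages of $Z$ and $O$ under $(\mu,x)\mapsto(\mu,\psi(x))$. Then $\|x\|<1$ on $\tilde Z$.

The sets $\tilde O\cup(M\times\mathbb R^d)^c$ and $\tilde Z^c$ are open and semialgebraic. By (F), they equal $\{f_1>0\}$ and $\{f_2>0\}$ for max-min polynomials $f_1$ and $f_2$. Put
$$f=\max\{f_1,0\}-\max\{f_2,0\}.$$
On $M\times\mathbb R^d$, the functions $f_1$ and $f_2$ are never both positive. There we have $\{f>0\}=\tilde O$ and $\{f\ge0\}=\tilde Z$. Lemma B1 now gives the required family.

For the converse, the set of admissible triples $(\mu,Q,\theta)$ is compact and semialgebraic. So is its projection, by the Tarski–Seidenberg theorem. $\square$

### A.2 Proof of Theorem 2

Require all impact responses to shock 1 and all horizon-one responses to shock 2 to be nonnegative. Let $n\ge2$, let $\Sigma$ be a multiple of $I$, and let $C_1$ be a positive multiple of $G^{-1}$, where
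$$G=\iota\iota'-\operatorname{diag}(1+\gamma_1,\dots,1+\gamma_n),\qquad|\gamma_i|<1,$$
is invertible. Then $q_1$ is a positive multiple of some $x$ in the unit simplex, and $q_2=G\lambda$ for some nonzero $\lambda\ge0$.

The entries of $G'x$ are $1-(1+\gamma_i)x_i$. At least one is positive, because some $x_i\le1/2$. An orthogonal $q_2$ therefore exists if and only if
$$x_i\ge1/(1+\gamma_i)\quad\text{for some }i.\tag{A.1}$$
If some $\gamma_i>0$, we can choose $x\gg0$ such that $G'x$ has entries of both signs. We can then choose $\lambda\gg0$, so Assumption 2 holds.

*Part (i).* Choose $n\ge\max\{d,2\}$ points $z_1,\dots,z_n\in Y$, possibly repeated, that form an $\epsilon/2$-net of $Y$. Let all $\gamma_i$ equal a small $\gamma>0$. Then $G$ is invertible because $\iota\iota'-I$ is.

Set $\Sigma=\sigma^2I$ and $C_1=G^{-1}/\sigma$. Let the first $d$ rows of $C_2$ be $[z_1,\dots,z_n]/\sigma$ and its other rows zero. For large $\sigma$, the VAR(2) defined by (1) is stable. The horizon-two responses of the first $d$ variables are $\theta=[z_1,\dots,z_n]q_1$. By (A.1), $F^\theta$ converges to $\{z_1,\dots,z_n\}$ as $\gamma\downarrow0$.

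*Part (ii).* Take $n=2$, $\Sigma=I$, $(\gamma_1,\gamma_2)=(1/2,0)$, and
$$A_1=\tfrac12G^{-1}=\begin{bmatrix}0&1/2\\1/2&1/4\end{bmatrix},$$
which is stable. Let $\theta$ be the impact response of variable 2 to shock 1. By (A.1),
$$F^\theta(\rho_0)=[0,1/\sqrt5]\cup\{1\}.$$

For $\rho$ near $\rho_0$, the matrix $N=\Sigma^{-1}A_1^{-1}$ is near $2G$. An admissible impact vector $b\ge0$ for shock 1 satisfies $b'\Sigma^{-1}b=1$ and $b'N\lambda=0$ for some nonzero $\lambda\ge0$. If $N_{22}>0$, the second column of $N$ is strictly positive, which forces $b_1N_{11}+b_2N_{21}\le0$. Hence $\theta=b_2\le1/\sqrt5+o(1)<1/2$.

The entry $N_{22}$ vanishes at $\rho_0$ and has a nonzero gradient there. The delta method gives $P_{\rho_0}\{\hat N_{22}>0\}\to1/2$, which proves the first claim.

For the second claim, obtain $\rho_T$ by setting $\gamma_2=-1/T$. Then $F^\theta(\rho_T)=[0,1/\sqrt5]$. By (A.3) below, the total variation distance between $P_{\rho_T}$ and $P_{\rho_0}$ tends to zero. Validity at $\rho_0$ therefore implies $\liminf P_{\rho_T}\{1\in CS^\theta\}\ge1-\alpha$. $\square$

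### A.3 Proof of Theorem 3

We first record two bounds for $\rho$ near $\rho_0$. The matrices $\Phi_j$ and $\Phi_\theta$ are locally Lipschitz, so
$$\theta\in F^\theta(\rho),\quad\|\rho-\rho_0\|\le\delta\quad\Longrightarrow\quad\operatorname{dist}(\theta,F^\theta(\rho_0))\le e(K\delta).\tag{A.2}$$

Next, decompose the Kullback–Leibler divergence between the two laws of the sample. There is one term for the first $p$ observations and an expected conditional term for each later observation. Each compares nondegenerate normal distributions whose parameters are smooth in $\rho$. By stationarity, each is at most $K\|\rho-\rho_0\|^2$. Pinsker's inequality gives
$$\|P_\rho-P_{\rho_0}\|_{TV}\le K\sqrt T\,\|\rho-\rho_0\|.\tag{A.3}$$

*Part (i).* The Wald ellipsoid lies within $O_p(T^{-1/2})$ of $\rho_0$. Thus (A.2) and (7) prove the claim for the projection set.

For the Bonferroni set, Markov's inequality gives $c^{\alpha_1}(Q)\le r/\alpha_1$. Every $Q$ that satisfies (4) therefore has
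$$\hat\phi_l'q_{j(l)}\ge-\big(r\|\hat\Lambda_l\|/(\alpha_1T)\big)^{1/2}\quad\text{for all }l.$$
Hence all retained $Q$ lie in $F^Q_{\delta_T}$ for some $\delta_T=O_p(T^{-1/2})$. The second-stage sets lie within $O_p(T^{-1/2})$ of $\Phi_\theta(\rho_0)'q_1$, uniformly in $Q$. The excess is at most $e(\delta_T)+O_p(T^{-1/2})$, and (7) applies.

*Part (ii).* We construct, for small $\delta$, a reduced form $\tilde\rho$ and a point $\tilde\theta\in F^\theta(\tilde\rho)$ with
$$\|\tilde\rho-\rho_0\|\le K\delta,\qquad\operatorname{dist}(\tilde\theta,F^\theta(\rho_0))\ge c_1\delta^{1/m},\quad c_1>0.\tag{A.4}$$

If $m=1$, take $\theta^*\ne0$ of maximal norm in $F^\theta(\rho_0)$. Multiply $\Sigma$ by $(1+\delta)^2$ and let $\tilde\theta=(1+\delta)\theta^*$.

If $m>1$, take a maximizer $Q$ in the definition of $e(\delta)$ and complete it to an orthogonal $\Omega$. Let $\Theta_h=C_h\Sigma_{tr}\Omega$ for $h=0,\dots,p$. Obtain $\tilde\Theta_h$ by setting to zero each entry that violates a restriction. No entry changes by more than $\delta$. Define $\tilde\rho$ through (1) and
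$$\tilde\Sigma=\tilde\Theta_0\tilde\Theta_0',\qquad\tilde C_h=\tilde\Theta_h\tilde\Theta_0^{-1}.$$
Then $\|\tilde\rho-\rho_0\|\le K\delta$. The matrix $\tilde\Sigma_{tr}^{-1}\tilde\Theta_0$ is orthogonal, lies within $K\delta$ of $\Omega$, and generates the responses $\tilde\Theta_h$ at $\tilde\rho$. It is admissible because no restricted horizon exceeds $p$. The associated $\tilde\theta$ is at distance at least $e(\delta)-K\delta$ from $F^\theta(\rho_0)$. Since $m>1$, (A.4) follows.

Now put $\delta=bT^{-1/2}$ for a constant $b>0$. For large $T$ we have $\tilde\rho\in\mathcal R$. By (3) and (A.3),
$$\liminf_{T\to\infty}P_{\rho_0}\{\tilde\theta\in CS^\theta\}\ge1-\alpha-Kb.$$
Choose $b$ with $Kb\le\epsilon$ and set $c=c_1b^{1/m}$. $\square$

### A.4 Proof of Theorem 4

*Parts (i) and (ii).* Let $Q\in F_\delta^Q$ with $\delta$ small. By (H), each $q_j$ is within $K\delta$ of a nonzero point of the cone $\{q:\Phi_j'q\ge0\}$. Normalizing that point proves the claim for $k=1$.

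For $k=2,3$, rescale these points to have unit $\ell_1$ norm and call them $x_j$. Then $|x_i'x_j|\le K\delta$ for $i\ne j$. The intersection of each cone with the $\ell_1$ sphere is a finite union of polytopes. Apply Lemma B2 to polytopes containing the $x_j$, and normalize the resulting orthogonal vectors.

This gives an admissible $\bar Q$ with $\|\bar q_1-q_1\|\le K\delta$ if $k=2$, and $\|\bar q_1-q_1\|\le K\sqrt\delta$ if $k=3$. Hence $m=1$ and $m\le2$, respectively. In Section 2.3, (5) and (A.2) give $e(K\tau^2)\ge\tau/K$, so $m=2$.

*Part (iii).* Write $m=a/b$ with integers $a\ge b\ge1$. Let $\pi_a(t)=\min\{t,t^a\}$, which equals $t$ on $[-1,0]$ and $t^a$ on $[0,1]$. Apply Lemma B1 with $g=1$, $d=2$, $\kappa=1$, and
$$f(\mu,x)=\min\big\{\mu-\pi_a(x_2),\ \pi_b(x_2)-x_1,\ x_1+\tfrac12,\ \tfrac12-x_2\big\}.$$
Its hypothesis holds because $f\ge0$ implies $-1/2\le x_1\le x_2\le1/2$. Let $\rho_0=\rho(0)$, and let $\theta$ now denote the first of the two responses, $x_1/\sqrt{1+\|x\|^2}$.

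The set $\{f(0,\cdot)\ge0\}$ is the triangle $-1/2\le x_1\le x_2\le0$, and $f(0,\cdot)>0$ on its interior. Thus $F^\theta(\rho_0)=[-1/\sqrt5,0]$, and $F^\theta_+(\rho_0)$ is dense in it.

Strictly admissible matrices remain admissible near $\rho_0$. Together with (A.2), this makes $F^\theta$ Hausdorff continuous at $\rho_0$, so the plug-in estimator is consistent.

If $Q\in F^Q_\delta$, Lemma B1 gives $f(0,x)\ge-K\delta$. It follows that
$$x_2\le K\delta^{1/a},\qquad-\tfrac12-K\delta\le x_1\le K\delta^{b/a}.$$
Hence $e(\delta)\le K\delta^{b/a}$. Conversely, $x=(\tau^b,\tau)'$ satisfies $f(\tau^a,x)=0$ for small $\tau>0$. By (A.2), $e(K\tau^a)\ge\tau^b/2$. The order is therefore $a/b$.

*Part (iv).* The formulas in Section A.3 show that $(\rho,\Omega)\mapsto(\Theta_0,\dots,\Theta_p)$ is a diffeomorphism onto an open set. Any collection of distinct restricted entries is thus a submersion in $(\rho,\Omega)$. By the parametric form of Sard's theorem, for almost every $\rho_0$, zero is a regular value of each such collection as a function of $\Omega$ alone.

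Near any admissible $\Omega$, the binding entries are then part of a coordinate system on the orthogonal group. Violations of size $\delta$ can be removed by a move of size $K\delta$. By compactness, finitely many such neighborhoods cover the relaxed set for small $\delta$. Hence $e(\delta)\le K\delta$. $\square$

## B Additional Technical Lemmas

**Lemma B1.** *Let $\kappa>0$, and let $f$ be a max-min polynomial with $f(\mu,x)<0$ whenever $\mu\in M$ and $\|x\|_\infty\ge1$. There exist an affine family and a vector $\theta$ of impact responses to shock 1 such that, under (6) and for each $\mu\in M$, Assumption 1 holds and*
$$F^\theta(\rho(\mu))=\{\psi(x):f(\mu,x)\ge0\},\qquad F_+^\theta(\rho(\mu))=\{\psi(x):f(\mu,x)>0\}.$$
*Moreover, at $\rho_0=\rho(\mu)$ and for small $\delta$, every $Q\in F^Q_\delta$ yields $\theta=\psi(x)$ with $f(\mu,x)\ge-K\delta$.*

**Proof.** We distribute the evaluation of $f$ over blocks of variables, with one equation for each pair of blocks. Blocks become shocks, and equations become orthogonality conditions. Each block also has a tolerance, which gives its cone an interior. All tolerances are forced to be nearly equal, and $f$ must exceed them. This margin absorbs the errors that the tolerances permit.

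*Step 1: Blocks and equations.* Write $\xi=(\mu,x)$ and $f=\max_{i\le J}\min_lf_{il}$, repeating a term if necessary so that $J\ge2$. Let $\mathcal B$ be the set of nonconstant monomials in $\xi$ up to a degree $D\ge1$ that bounds the degrees of the $f_{il}$. Then
$$f_{il}(\xi)=\ell_{il}\big((\beta(\xi))_{\beta\in\mathcal B}\big)$$
for affine functions $\ell_{il}$. Choose $R$ with $|\ell_{il}|\le R-2$ on $[-2,2]^{\mathcal B}$.

Let $\eta\in(0,1]$, to be chosen in Step 5. There are $k_0=|\mathcal B|+4$ blocks. Block $j$ has a vector $v_j$ of variables ranging over a polytope $P_j$. This vector consists of a tolerance $w_j\in[0,\eta]$ and the following variables.

| Block | Other variables and constraints |
|---|---|
| Input (block 1) | $x\in[-1,1]^d$ |
| One for each $\beta\in\mathcal B$ | $(s_\beta,z_\beta)\in[-2,2]^2$ |
| Collector | $c\in[-2,2]^{\mathcal B}$ and $t\in\mathbb R^J$, with $-R\le t_i\le\ell_{il}(c)-w_{\rm col}$ for all $i,l$ |
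| Selector | $\lambda\in\mathbb R^J$, with $\lambda\ge0$ and $1\le\iota'\lambda\le2$ |
| Auditor | none |

For each monomial of degree at least two, fix a factorization $\beta=\beta^-\xi_{i(\beta)}$. Assign equations to pairs of blocks as follows.

| Pair | Equation |
|---|---|
| Input and $\beta$, degree one | $z_\beta=\beta(\xi)$ |
| Input and $\beta$, higher degree | $z_\beta=s_\beta\xi_{i(\beta)}$ |
| $\beta$ and $\beta^-$ | $s_\beta=z_{\beta^-}$ |
| $\beta$ and collector | $c_\beta=z_\beta$ |
| Collector and selector | $\lambda't=0$ |
| Auditor and any other block $j$ | $w_j=w_{\rm aud}$ |

All remaining pairs receive the equation $0=0$. Each pair $i<j$ now has exactly one equation $E_{ij}(v_i,v_j)=0$, affine in each argument.

*Step 2: Equations as inner products.* Factor $E_{ij}=a_{ij}(v_i)'b_{ij}(v_j)$ with affine vector-valued maps. We can arrange that $\mu$ enters only the maps $b_{1j}$, and does so affinely.

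Divide the coordinates of $\mathbb R^n$ into four kinds:

- the first $k_0$ coordinates;
- one display coordinate for each variable;
- a separate group for each pair of blocks;
- $d+2$ padding coordinates.

Define $\bar u_j(v_j)\in\mathbb R^n$ to have a one in coordinate $j$ and $v_j$ in its display coordinates. In the group of the pair $i<j$, place $a_{ij}$ in $\bar u_i$ and $b_{ij}$ in $\bar u_j$. Set all other entries to zero. Then
$$\bar u_i(v_i)'\bar u_j(v_j)=E_{ij}(v_i,v_j).\tag{B.1}$$

Multiply the $a_{1j}$ by a small positive constant and divide the $b_{1j}$ by it. The difference $1+\|x\|^2+w_1^2-\sum_j\|a_{1j}\|^2$ is then a positive definite quadratic form in $(1,x,w_1)$. Place a linear function whose squared norm is this form in the padding coordinates of $\bar u_1$. This preserves (B.1) and yields
$$\|\bar u_1\|^2=2(1+\|x\|^2+w_1^2).\tag{B.2}$$
Neither $n$ nor the maps $\bar u_j$ depend on $\eta$.

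*Step 3: The VAR.* Let $U_j$ be the set of vectors $\bar u_j(v_j)+\zeta_j$ such that $v_j\in P_j$, $\|\zeta_j\|_\infty\le\eta w_j$, and $\zeta_j$ vanishes in coordinate $j$ and in the display coordinates of block $j$.

The vector $v_j$ can be read from the display coordinates. Hence $U_j$ is a polytope in the hyperplane where coordinate $j$ equals one, defined by a fixed list of linear inequalities whose coefficients are affine in $\mu$. Multiply the constant terms of these inequalities by coordinate $j$. Together with nonnegativity of that coordinate, the resulting inequalities define the cone generated by $U_j$.

If $v_j$ satisfies the inequalities of $P_j$ strictly, then $w_j>0$ and $\bar u_j(v_j)$ satisfies all inequalities of the cone strictly. Such a $v_j$ exists. For $j>k_0$, use only the inequality that coordinate $j$ is nonnegative.

Repeat inequalities so that every list has the same length $p$. Let row $j$ of $\Gamma_h(\mu)$ contain the coefficients of inequality $h$ in list $j$. Set
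$$\Sigma=2\kappa^2I,\qquad C_h=\epsilon_0\Gamma_h(\mu),\quad h=1,\dots,p.$$
By (1), the $A_h$ tend to zero with $\epsilon_0$, uniformly on $M$. The VAR is therefore stable for small $\epsilon_0>0$. The map from $\mu$ to the $C_h$ is injective, since each $\mu_i$ appears alone in the list of the block $\beta=\mu_i$.

Restrictions (6) say exactly that each $q_j$ lies in its cone, and Assumption 1 holds. Let $\theta$ be the impact responses to shock 1 of the variables that display $x$. If $q_1=u_1/\|u_1\|$ with $u_1\in U_1$, then
$$\theta=\sqrt2\,\kappa x/\|u_1\|.\tag{B.3}$$

*Step 4: Every prescribed point is attained.* Suppose that $f(\mu,x^\circ)\ge0$, and let $i^*$ attain the outer maximum. Set all tolerances to zero and $x=x^\circ$. Give $z_\beta$, $s_\beta$, and $c_\beta$ the values dictated by the equations, with $s_\beta=0$ in degree one. These values lie in $[-1,1]$. Take $t_{i^*}=0$ and $t_i=-R$ otherwise, and let $\lambda$ be the $i^*$th unit vector.

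All equations hold. By (B.1), the normalized $\bar u_j$ are orthonormal, and they lie in their cones. Complete them to an orthogonal matrix, changing the signs of the added columns as needed. By (B.2) and (B.3), $\theta=\psi(x^\circ)$.

Suppose next that $f(\mu,x^\circ)>0$. Give all tolerances a common small value $w>0$ and let $x=x^\circ\sqrt{1+w^2}$. Again $\theta=\psi(x^\circ)$. For small $w$ we have $\|x\|_\infty<1$ and $\min_lf_{i^*l}(\mu,x)>w$.

Assign the monomial variables as before. Take $t_{i^*}>0$ small and $t_i=-R+1/2$ otherwise. Since $t$ has entries of both signs, there is $\lambda\gg0$ with $\lambda't=0$ and $\iota'\lambda=3/2$. The first $k_0$ columns now satisfy their restrictions strictly.

The first $k_0$ coordinates of $\bar u_1,\dots,\bar u_{k_0}$ form an identity matrix. Hence their span contains no coordinate vector with index above $k_0$. Almost every orthonormal completion therefore has a nonzero diagonal, which sign changes make positive. Thus $\psi(x^\circ)\in F^\theta_+$.

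*Step 5: No other point is attained.* Suppose that $u_j\in U_j$ and $|u_i'u_j|\le\epsilon$ for $i<j\le k_0$. Put $w=\max_jw_j$ and $\Delta=\eta w+\epsilon$. Until $\eta$ is fixed, all constants are independent of $\eta$ and $\mu$.

By (B.1), $|E_{ij}|\le K\Delta$ for every pair. This has three consequences.

- The auditor equations give $w_{\rm col}\ge w-K\Delta$.
- Induction on the degree gives $|c_\beta-\beta(\mu,x)|\le K\Delta$.
- Since $\lambda\ge0$ and $\iota'\lambda\ge1$, the selector equation gives $\max_it_i\ge-K\Delta$.

The collector's constraints now imply $f(\mu,x)\ge w-K\Delta$.

Because $w_1\le\eta$, (B.2) gives
$$\big|\,\|u_1\|^2-2(1+\|x\|^2)\big|\le K\eta w.$$
For small $\eta$, (B.3) therefore yields $\theta=\psi(x^\circ)$ with $\|x^\circ-x\|\le K\eta w$. Since $f$ is locally Lipschitz, $f(\mu,x^\circ)\ge(1-K\eta)w-K\epsilon$. Fix $\eta$ so small that
$$f(\mu,x^\circ)\ge w/2-K\epsilon.\tag{B.4}$$

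An admissible matrix gives such vectors $u_j$ with $\epsilon=0$, so $f(\mu,x^\circ)\ge0$. A strictly admissible matrix has $w>0$, so $f(\mu,x^\circ)>0$.

Finally, let $Q\in F^Q_\delta$. By (H), moving its first $k_0$ columns into their cones changes them, and hence $\theta$, by at most $K\delta$. After rescaling into the bounded sets $U_j$, their inner products are at most $K\delta$ in absolute value. The last claim follows from (B.4) and the local Lipschitz continuity of $f$ and $\psi^{-1}$. $\square$

**Lemma B2.** *Let $k\in\{2,3\}$, and let $P_1,\dots,P_k\subset\mathbb R^n$ be polytopes. Let $X$ be the set of $x_1\in P_1$ that can be completed to pairwise orthogonal vectors $x_j\in P_j$. There are $K$ and $\epsilon_0>0$ such that, whenever $x_j\in P_j$ and $|x_i'x_j|\le\epsilon\le\epsilon_0$ for all $i\ne j$,*
$$\operatorname{dist}(x_1,X)\le K\epsilon\quad(k=2),\qquad\operatorname{dist}(x_1,X)\le K\sqrt\epsilon\quad(k=3).$$

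**Proof.** For $k=2$, there are vertices $v,\tilde v$ of $P_2$ with $x_1'v\ge-\epsilon$ and $x_1'\tilde v\le\epsilon$. By (H), some $\bar x\in P_1$ within $K\epsilon$ of $x_1$ satisfies $\bar x'v\ge0\ge\bar x'\tilde v$. A point of the segment $[v,\tilde v]$ is orthogonal to $\bar x$.

For $k=3$, write $(x,y,z)$ for $(x_1,x_2,x_3)$. Define the closed sets
$$X^\pm=\{\bar x\in P_1:\ \bar x'\bar y=\bar x'\bar z=0\text{ and }\pm\bar y'\bar z\ge0\text{ for some }\bar y\in P_2,\ \bar z\in P_3\}.$$
For fixed $\bar x$, the pairs $(\bar y,\bar z)$ orthogonal to $\bar x$ form a convex set. The intermediate value theorem gives $X=X^+\cap X^-$.

The union $X^0=X^+\cup X^-$ consists of the $\bar x\in P_1$ whose orthogonal complement meets both $P_2$ and $P_3$. By the vertex description used for $k=2$, it is a finite union of polytopes.

*Step 1: $\operatorname{dist}(x,X^\pm)\le K\sqrt\epsilon$.* It suffices to treat $X^+$, since replacing $P_3$ by $-P_3$ exchanges the two sets.

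Replace $y$ by a vertex of the slice $\{\tilde y\in P_2:x'\tilde y=x'y\}$ that maximizes $\tilde y'z$. Then do the same for $z$. We still have $|x'y|,|x'z|\le\epsilon$ and $y'z\ge-\epsilon$.

A vertex of such a slice lies in a face of dimension at most one. Hence $y=V\lambda$ and $z=W\nu$. Here $V=[v_1,v_2]$ and $W=[w_1,w_2]$ consist of vertices of $P_2$ and $P_3$, possibly repeated, and $\lambda,\nu$ lie in the unit simplex of $\mathbb R^2$.

Let $H=V'W$. Since $\lambda'H\nu\ge-\epsilon$, there are indices $i,l$ with $[H\nu]_i\ge-\epsilon$ and $[H'\lambda]_l\ge-\epsilon$. Some entry of $H$ is also at least $-\epsilon$. There are finitely many possible $H$, so that entry is nonnegative if $\epsilon_0$ is small.

Define the linear maps
$$a(\bar x)=\pm(\bar x'v_2,\,-\bar x'v_1)',\qquad b(\bar x)=\pm(\bar x'w_2,\,-\bar x'w_1)',$$
with signs chosen so that $a(x)'\lambda\ge0$ and $b(x)'\nu\ge0$. They satisfy $\bar x'Va(\bar x)=\bar x'Wb(\bar x)=0$ identically.

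The component of $a(x)$ orthogonal to $\lambda$ has length $|x'V\lambda|/\|\lambda\|\le\sqrt2\epsilon$. Thus $a(x)$ is within $\sqrt2\epsilon$ of a bounded nonnegative multiple of $\lambda$. The same holds for $b(x)$ and $\nu$. Consequently $x$ violates the following system by at most $K\epsilon$:
$$a\ge0,\quad b\ge0,\quad[Hb]_i\ge0,\quad[H'a]_l\ge0,\quad a'Hb\ge0.\tag{B.5}$$

Use (H) to satisfy the linear conditions within $P_1$, at a cost of $K\epsilon$. If the quadratic condition then fails, $|a'Hb|\le K\epsilon$. In that case apply (LS) on the polytope defined by the linear conditions. In either case we obtain $\bar x\in P_1$ that satisfies (B.5) and $\|\bar x-x\|\le K\sqrt\epsilon$.

To verify that $\bar x\in X^+$, evaluate $a$ and $b$ at $\bar x$. Note that $a=0$ means $\bar x'V=0$, and $b=0$ means $\bar x'W=0$.

- If $a\ne0$ and $b\ne0$, take $\bar y=Va/\iota'a$ and $\bar z=Wb/\iota'b$.
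- If only $a$ vanishes, take $\bar y=v_i$ and $\bar z=Wb/\iota'b$.
- If only $b$ vanishes, take $\bar y=Va/\iota'a$ and $\bar z=w_l$.
- If both vanish, take the vertices that give a nonnegative entry of $H$.

*Step 2: Passing to the intersection.* Take $x^\pm\in X^\pm$ within $K\sqrt\epsilon$ of $x$. Let $R^\pm$ be polytopes of the finite union $X^0$ that contain them. The point $x^+\in R^+$ violates the inequalities of $R^-$ by at most $K\sqrt\epsilon$. By (H), there is $x^0\in R^+\cap R^-$ within $K\sqrt\epsilon$ of $x$.

The broken line from $x^+$ through $x^0$ to $x^-$ is connected and lies in $X^+\cup X^-$. It meets both of these closed sets, so it meets their intersection $X$. Every point of the line is within $K\sqrt\epsilon$ of $x$. $\square$

## References

Andrews, D. W. K., and G. Soares (2010): "Inference for Parameters Defined by Moment Inequalities Using Generalized Moment Selection," *Econometrica*, 78.

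Bochnak, J., M. Coste, and M.-F. Roy (1998): *Real Algebraic Geometry*, Springer.

Canova, F., and G. De Nicoló (2002): "Monetary Disturbances Matter for Business Fluctuations in the G-7," *Journal of Monetary Economics*, 49.

Chen, X., Y. He, and Z. Zhang (2025): "Tight Error Bounds for the Sign-Constrained Stiefel Manifold," *SIAM Journal on Optimization*, 35.

Chernozhukov, V., H. Hong, and E. Tamer (2007): "Estimation and Confidence Regions for Parameter Sets in Econometric Models," *Econometrica*, 75.

Datta, R. S. (2003): "Universality of Nash Equilibria," *Mathematics of Operations Research*, 28.

Donoho, D. L., and R. C. Liu (1991): "Geometrizing Rates of Convergence, II," *Annals of Statistics*, 19.

Dovonon, P., and E. Renault (2013): "Testing for Common Conditionally Heteroskedastic Factors," *Econometrica*, 81.

Faust, J. (1998): "The Robustness of Identified VAR Conclusions about Money," *Carnegie-Rochester Conference Series on Public Policy*, 49.

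Fry, R., and A. Pagan (2011): "Sign Restrictions in Structural Vector Autoregressions: A Critical Review," *Journal of Economic Literature*, 49.

Gafarov, B., M. Meier, and J. L. Montiel Olea (2018): "Delta-Method Inference for a Class of Set-Identified SVARs," *Journal of Econometrics*, 203.

Gafarov, B., M. Meier, and J. L. Montiel Olea (2025): "Projection Inference for Set-Identified SVARs," arXiv:2504.14106.

Giacomini, R., and T. Kitagawa (2021): "Robust Bayesian Inference for Set-Identified Models," *Econometrica*, 89.

Granziera, E., H. R. Moon, and F. Schorfheide (2018): "Inference for VARs Identified with Sign Restrictions," *Quantitative Economics*, 9; arXiv:1709.10196.

Hoffman, A. J. (1952): "On Approximate Solutions of Systems of Linear Inequalities," *Journal of Research of the National Bureau of Standards*, 49.

Kaido, H., F. Molinari, and J. Stoye (2022): "Constraint Qualifications in Partial Identification," *Econometric Theory*, 38.

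Levy, Y. J. (2016): "Projections and Functions of Nash Equilibria," *International Journal of Game Theory*, 45.

Luo, Z.-Q., and J. F. Sturm (2000): "Error Bounds for Quadratic Systems," in *High Performance Optimization*, Kluwer.

Mnëv, N. E. (1988): "The Universality Theorems on the Classification Problem of Configuration Varieties and Convex Polytopes Varieties," *Lecture Notes in Mathematics*, 1346.

Peersman, G. (2005): "What Caused the Early Millennium Slowdown? Evidence Based on Vector Autoregressions," *Journal of Applied Econometrics*, 20.

Read, M., and D. Zhu (2026): "Fast Posterior Sampling in Tightly Identified SVARs Using 'Soft' Sign Restrictions," arXiv:2603.27088.

Rubio-Ramírez, J. F., D. F. Waggoner, and T. Zha (2010): "Structural Vector Autoregressions: Theory of Identification and Algorithms for Inference," *Review of Economic Studies*, 77.

Sargan, J. D. (1983): "Identification and Lack of Identification," *Econometrica*, 51.

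Uhlig, H. (2005): "What Are the Effects of Monetary Policy on Output? Results from an Agnostic Identification Procedure," *Journal of Monetary Economics*, 52.

Vigeral, G., and Y. Viossat (2016): "Semi-Algebraic Sets and Equilibria of Binary Games," *Operations Research Letters*, 44.
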